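\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{\bf Posterior Selection among Equivalent Representations in High-Dimensional Mixed Membership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Gaussian mixed membership model, each observation is a noisy convex combination of dependent Gaussian features. Different sets of features can generate the same distribution. We determine which of them the posterior selects, with unknown allocations and without any identifiability condition. The signal may follow any fixed non-Gaussian distribution in the model, the noise is isotropic, and the dimension $P$ exceeds an explicit bound and is of smaller order than the sample size $N$. Our condition on the prior covers the multiplicative gamma shrinkage prior when $\log P=o(\log N)$. The posterior concentrates on the representations that minimize an explicit integer: the number of latent coordinates plus the rank of their conditional expectation given the signal. This rule can produce false certainty. If two features with distinct means have a nonsingular joint covariance on a common subspace of dimension $s\ge3$, the posterior concentrates near joint covariances with at least $s-2$ canonical correlations equal to one, even when the features are independent. The rule also shows that an overfitted model retains the minimal number of features whenever enough eigenvectors are fitted. With too few, even a correctly specified model can retain a spurious feature, and Bayes factors can be inconsistent.
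\end{abstract}

\section{Introduction}

Mixed membership models describe a heterogeneous population through a few latent features, and let each observation belong partially to several of them \citep{pritchard,blei}. For high-dimensional continuous data, \citet{marco} proposed writing each observation as a noisy convex combination of $K$ \textit{dependent} Gaussian features, whose joint covariance is built from $M$ unconstrained eigenvectors. An analysis then reports the number of features, their means, and their covariances and cross-covariances. These quantities need not be determined by the distribution of the data, and \citet{marco} leave two questions open for this reason. The first is the behavior of the posterior when the allocations are unknown. The second is whether superfluous features are emptied, as they are in identifiable finite mixtures \citep{rousseau}. This manuscript addresses both questions by finding where the posterior concentrates in high dimensions when identifiability is not assumed.

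Recent theory for related models first establishes identifiability, and then converts density estimation into parameter estimation. \citet{do} and \citet{nguyenho} take this route for admixture models with several observations per group. \citet{chakraborty} take it for mixtures of noisy simplices with nonrandom vertices, in fixed dimension. Closest to the present model, \citet{dharmawan} prove identifiability for two independent scalar Gaussian features with different distributions. Such arguments do not describe the posterior when several different parameters fit the data exactly.

Two general theories do concern that situation. In regular partially identified models, the posterior approaches the prior conditioned on the identified set, so that it remains uncertain about what the data cannot reveal \citep{moon}. In singular models, it instead favors the parameters with the smallest local learning coefficient \citep{watanabe}. These coefficients are defined through a resolution of singularities and have been computed model by model, for example in latent Dirichlet allocation \citep{hayashi}, factor analysis \citep{drtonfa}, and probabilistic principal component analysis \citep{drtonpca}. We are not aware of such a computation for the present model, where even the set of exact fits has no known description. The idea that the posterior prefers the most singular parameters is Watanabe's. We show that, in high dimensions, a rank computation identifies the preferred parameters.

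This manuscript makes the following contributions. All of them concern a correctly specified model with a fixed non-Gaussian signal, a dimension $P=o(N)$ above an explicit bound, and a prior satisfying Assumption \ref{as:prior}. (i) The posterior concentrates on the representations of the true distribution that minimize an explicit complexity, and it empties the remaining features. (ii) For two features with distinct means and a nonsingular joint covariance on a common subspace of dimension $s\ge3$, the posterior recovers the weights, means and marginal covariances. It also becomes certain that at least $s-2$ canonical correlations are close to one, whatever their true values. (iii) The posterior retains the minimal number of features if $M$ is at least an explicit number $D$, and this can fail when $M=D-3$.

Section \ref{sec:model} defines the complexity of a representation and states the main theorem. Section \ref{sec:cases} applies it in two theoretical case studies, and Section \ref{sec:discussion} discusses its implications and limitations. Proofs are given in the Supplementary Material.

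\section{Mixed Membership Models and Their Representations}
\label{sec:model}

\subsection{Sampling Model and Prior Distributions}

Feature $k$ has mean $\nu_k\in\R^P$ and loadings $\Phi_k=[\phi_{k1},\dots,\phi_{kM}]$, which we collect in the $P\times(M+1)$ matrix $A_k=[\nu_k,\Phi_k]$. Let $\xi=(1,\chi')'$, where $\chi\sim\mathcal N(0,I_M)$. The observations $y_1,\dots,y_N$ are independent copies of
\begin{equation}
\label{eq:model}
y\mid X\sim\mathcal N(X,\sigma^2I_P),\qquad X=\sum_{k=1}^KZ_kA_k\xi,\qquad Z\sim\Dir(a_1,\dots,a_K),
\end{equation}
with $Z$ and $\chi$ independent and unobserved. We call $X$ the \textit{signal} and $a_k=\alpha_3\pi_k$ the \textit{weight} of feature $k$, where $\alpha_3=\sum_ka_k$. The parameter is $\theta=\{(a_k,A_k)_{k\le K},\sigma^2\}$, and $p_\theta$ denotes the density of $y$. The joint covariance $\Sigma$ of the features has blocks $\Sigma_{kl}=\Phi_k\Phi_l'$. We write $|\cdot|$ for the Euclidean and Frobenius norms.

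The fitted values of $K$ and $M$ are fixed as $N\to\infty$. The dimension may be fixed or may grow, subject to $P=o(N)$. We set $\epsilon_N=\sqrt{P/N}$.

\begin{assumption}
\label{as:truth}
The true density $p_0$ has a fixed noise variance $\sigma_0^2>0$ and signal $X_0=Ox_0$. Here $x_0$ is the signal of a fixed model with $K_0\le K$ features and $M_0\le M$ eigenvectors, and $O$ is any matrix with $P$ rows and orthonormal columns. The vector $x_0$ is not Gaussian.
\end{assumption}

The last condition only says that the true matrices $A_k$ are not all equal (Lemma \ref{lem:tail}). Means may coincide or be proportional to loadings, and no separability or rank condition is imposed. We let $r$ be the rank of the covariance of $x_0$, so that $q=P-r$ directions contain only noise. These directions are unknown.

\begin{assumption}
\label{as:prior}
Under the prior $\Pi$, the variables $\pi,\alpha_3,\sigma^2,A_1,\dots,A_K$ are independent. We have $\pi\sim\Dir(c_1,\dots,c_K)$ with fixed $c_k>0$, while $\alpha_3$ and $\sigma^2$ have fixed, continuous and positive densities on $(0,\infty)$. There is a sequence $L_N\to\infty$ with $\log L_N=o\{\log(N/P)\}$ such that, for large $N$,
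\begin{enumerate}
\item for every $j$, each $j$-dimensional orthogonal projection of $A_k$ has density at most $L_N^PP^{j/2}$;
\item for each fixed $R$, the density of $A_k$ is eventually at least $L_N^{-P}P^{P(M+1)/2}$ on $\{|A_k|\le R\}$.
\end{enumerate}
\end{assumption}

The prior of \citet{marco}, which uses the multiplicative gamma process of \citet{bhattacharya}, satisfies Assumption \ref{as:prior} whenever $\log P=o(\log N)$. If the normal--inverse gamma prior that they use for $\nu_k$ is given to every column of $A_k$, the assumption holds for all $P=o(N)$. Both facts are verified in Section \ref{sec:priorproof}. No parameter is restricted to a compact set.

\subsection{The Complexity of a Representation}

A \textit{representation} is a collection $\omega=(a_k,A_k)_{k\le n}$, with $n\le K$ and all $a_k>0$, whose signal has the same distribution as $X_0$. This signal is a linear function of the latent vector $Z\otimes\xi\in\R^{n(M+1)}$. We call $w\in\R^{n(M+1)}$ \textit{invisible} if
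$$\E\{w'(Z\otimes\xi)\mid X\}=0.$$
The \textit{visible rank} $\varrho(\omega)$ is the codimension of the space of invisible vectors. Equivalently, it is the dimension of the span of the variables $\E(Z_k\mid X)$ and $\E(Z_k\chi_m\mid X)$. The \textit{complexity} of $\omega$ is
\begin{equation}
\label{eq:kappa}
\kappa(\omega)=n(M+1)+\varrho(\omega).
\end{equation}
Let $\kappa^*$ be the smallest complexity of any representation. We call $\omega$ \textit{optimal} if $\kappa(\omega)=\kappa^*$. These notions depend on $x_0$, $K$ and $M$, but not on $P$ or the prior.

The span defining $\varrho(\omega)$ contains the constants and the coordinates of $X$. Thus, if $\omega$ uses only $M'$ of the $M$ eigenvectors,
\begin{equation}
\label{eq:rankbounds}
r+1\le\varrho(\omega)\le n(M'+1).
\end{equation}
Merging two identical features lowers $n$ and cannot raise $\varrho$. The features of an optimal representation are therefore distinct.

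\subsection{Posterior Concentration without Identifiability}

Let $\mathcal U(\eta,w)$ be the set of $\theta$ with $|\sigma^2-\sigma_0^2|\le\eta$ for which, after relabeling the features, some optimal representation $(a_k^\omega,A_k^\omega)_{k\le n}$ satisfies
$$|a_k-a_k^\omega|+|A_k-A_k^\omega|\le\eta\quad(k\le n),\qquad a_k\le w\quad(k>n).$$
Define the normalized marginal likelihood and the constant
$$m_N=\int\prod_{i=1}^N\frac{p_\theta(y_i)}{p_0(y_i)}\,d\Pi(\theta),\qquad S=1+K+Kr(M+1)+\sum_{k=1}^Kc_k.$$

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:truth} and \ref{as:prior} hold, fix $\beta\in(0,1)$, and suppose that
\begin{equation}
\label{eq:dimension}
r+\frac{2S}{1-\beta}<P=o(N).
\end{equation}
\begin{enumerate}
\item The optimal representations form a compact set. In particular, their weights are bounded away from zero.
\item For every $\eta>0$, we have $\Pi\{\mathcal U(\eta,\epsilon_N^\beta)\mid y_1,\dots,y_N\}\to1$ in probability.
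\item The marginal likelihood satisfies
$$\frac{q\kappa^*}{2}-o_{\Pr}(P)\le\frac{\log m_N}{\log\epsilon_N}\le\frac{q\kappa^*}{2}+S+o_{\Pr}(P).$$
\end{enumerate}
\end{theorem}

The selection in Theorem \ref{thm:main} comes from the directions that contain only noise. In each of them, the model fits a signal $w'(Z\otimes\xi)$ that should be zero. The visible part of $w$ creates a detectable dependence on the true signal, so it must be of order $\epsilon_N$. The invisible part affects the distribution only at second order, so it may be as large as $\sqrt{\epsilon_N}$. Multiplying over the $q$ directions gives a prior mass of about $\epsilon_N^{q\kappa(\omega)/2}$ near $\omega$. All other singularities of the model change this exponent by at most $S$, so they never have to be resolved.

\section{Case Studies}
\label{sec:cases}

Theorem \ref{thm:main} reduces questions about the posterior to questions about optimal representations. Throughout this section Assumption \ref{as:truth} holds, and statements about the posterior also require Assumption \ref{as:prior} and Equation (\ref{eq:dimension}). We let $\mathcal E$ be the span of all true loadings $\phi_{km}$, and set $s=\dim\mathcal E$.

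\subsection{A Case Study on Dependence between Features}

Given $Z=z$, the signal has covariance $\Sigma(z)=\Phi(z)\Phi(z)'$, where $\Phi(z)=\sum_kz_k\Phi_k$. A cross-covariance enters this matrix only through $\Sigma_{kl}+\Sigma_{lk}$. One might therefore expect the posterior to remain uncertain about $\Sigma_{kl}-\Sigma_{lk}$. Instead, it selects extreme values.

\begin{theorem}
\label{thm:two}
Suppose that $K_0=2$, the true means are distinct, $s\ge3$, and the true joint covariance $\Sigma^0$ has rank $2s$. For any $K\ge2$ and $M\ge2s$, the following statements hold.
\begin{enumerate}
\item Every optimal representation has two features. Up to labels, it has the true values of $a_k$, $\nu_k$, $\Sigma_{kk}$ and $\Sigma_{12}+\Sigma_{21}$.
\item Its joint covariance has rank at most $s+2$. Equivalently, at least $s-2$ of the $s$ canonical correlations between its features equal one.
\item For Lebesgue-almost every such $\Sigma^0$ on $\mathcal E\times\mathcal E$, the optimal representations have exactly $2^{s-1}$ different joint covariances, up to labels. Each has rank $s+1$.
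\end{enumerate}
\end{theorem}

The first two parts of Theorem \ref{thm:two} include independent features, whose true canonical correlations are all zero. Some fixed neighborhood of $\Sigma^0$ has posterior probability tending to zero, and at least $s-2$ of the $2s$ leading eigenvalues of the joint covariance of the retained features collapse to zero.

This collapse is caused by the dimension. To see this, take $P=s\ge3$, $K=2$, $M\ge2s$ and the prior of \citet{marco}, under which $\Sigma$ is almost surely nonsingular. When the true parameter is drawn from the prior, $\Pi\{\lambda_{\min}(\Sigma)\le\eta\mid y_1,\dots,y_N\}$ is a bounded martingale. Its limit decreases to zero as $\eta\downarrow0$, because its mean does. Hence, for almost every true parameter, no posterior mass collapses onto singular matrices. If enough independent $\mathcal N(0,\sigma_0^2)$ coordinates are appended to the same data, Theorems \ref{thm:main} and \ref{thm:two} show that all of it does.

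A related statement holds for any number of features, under a geometric condition on the means.

\begin{theorem}
\label{thm:many}
Suppose that the true means are affinely independent modulo $\mathcal E$. Every optimal representation then has $K_0$ features and, up to labels, the true values of all $a_k$, $\nu_k$ and $\Sigma_{kl}+\Sigma_{lk}$. Suppose also that the true features are independent and that each has a covariance of rank $s\ge3$. Then the joint covariance of every optimal representation has rank less than the true rank $K_0s$.
\end{theorem}

\subsection{A Case Study on the Number of Features}

The true vectors $\nu_k-\nu_1$ $(k\ge2)$ and $\phi_{km}$ span a space of dimension $r$. The number of independent linear relations among them is
$$D=K_0(M_0+1)-1-r.$$

\begin{theorem}
\label{thm:order}
Suppose that no representation has fewer than $K_0$ features.
\begin{enumerate}
\item If $M\ge D$, every optimal representation has exactly $K_0$ features.
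\item For every $M\ge1$, there is such a true model with $M_0=1$ and $K_0=D=M+3$ for which, whenever $K>K_0$, every optimal representation has exactly $K_0+1$ distinct features. If the fits with $K_0+1$ and $K_0$ features both satisfy the conditions of Theorem \ref{thm:main}, the Bayes factor of the former against the latter tends to infinity in probability.
\end{enumerate}
\end{theorem}

The first part of Theorem \ref{thm:order} gives the emptying behavior of \citet{rousseau} without any identifiability condition. For every non-Gaussian distribution in the model, once $M$ and $P$ are large enough, the posterior keeps the minimal number of features and bounds all other weights by $\epsilon_N^\beta$. The second part shows that, as a general condition, $M\ge D$ cannot be relaxed to $M\ge D-3$. Taking the $c_k$ small does not remove the spurious feature, since optimality does not depend on them.

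\section{Discussion}
\label{sec:discussion}

This manuscript shows that a high-dimensional posterior chooses among observationally equivalent mixed membership models, according to the rule in Equation (\ref{eq:kappa}). Two recommendations follow within the setting studied here. First, a concentrated posterior for the cross-covariances, or for the eigenpairs of the joint covariance, is not evidence that the data determine them. In the settings of Theorems \ref{thm:two} and \ref{thm:many}, the symmetrized cross-covariances are estimated consistently and can be reported instead. Second, the choice of $M$ affects the number of features that are retained. Each additional eigenvector raises the cost of every feature, and so protects against spurious ones.

Our results require a fixed signal, isotropic noise, and allocations that truly follow a Dirichlet distribution. They do not say how posterior mass is divided among the optimal representations. The multiplicative gamma prior is not covered when $P$ grows as a power of $N$. The bound in Equation (\ref{eq:dimension}) is sufficient and has not been optimized. For $r=3$, $K=2$, $M=6$ and $c_k=1$, it allows any $P\ge98$ when $\beta$ is small. We make no claim about the two data sets of \citet{marco}, which have $P=33$ and $P=50$. Finally, we do not know whether a collapse like that of Theorem \ref{thm:two} occurs for general joint covariances when $K_0\ge3$.

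\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs}

\subsection{Notation and Preliminary Results}

Subtracting $\E X_0$ from the data and from all means preserves Assumption \ref{as:prior}, so we take $\E X_0=0$ in the proof of Theorem \ref{thm:main}. Let $V$ be the $r$-dimensional span of the support of $X_0$. Since $(Z,\chi)$ has full support, the columns of every representation lie in $V$. A superscript $\perp$ denotes projection onto $V^\perp$.

We write $W=\sum_kZ_kA_k$, so that $X=W\xi$. We also write $Z_k=G_k/G_+$, where the $G_k\sim\mathrm{Gamma}(a_k,1)$ are independent and their sum $G_+$ is independent of $Z$. For any matrix $T$,
\begin{equation}
\label{eq:gammacf}
\left|\E e^{i\langle T,G_+W\rangle}\right|=\prod_k\left(1+\langle T,A_k\rangle^2\right)^{-a_k/2}.
\end{equation}

Constants $C$ may change from line to line, but do not depend on $N$, $P$ or $\theta$. Put $\epsilon=\epsilon_N$ and $\bar\epsilon=\epsilon\log(1/\epsilon)$. The notation $x\lesssim y$ means $x\le\epsilon^{-o(P)}y$, with probability tending to one if either side is random. It absorbs factors such as $e^{CP}$, $L_N^{CP}$ and $(\bar\epsilon/\epsilon)^{CP}$. By Stirling's formula, a ball of radius $u$ in dimension $j\le CP$ has volume $u^jP^{-j/2}e^{O(P)}$.

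\begin{lemma}
\label{lem:tail}
Fix $t$, and let $(v^*,m^*)$ be the lexicographically largest of the pairs $(v_k,m_k)=(|\Phi_k't|^2,t'\nu_k)$. As $u\to\infty$,
$$\log\E e^{ut'X}=u^2v^*/2+um^*+R(u),\qquad R(u)=O(\log u).$$
If the vectors $t'A_k$ are not all equal, then $R(u)\to-\infty$, and $t'X$ is not a finite mixture of possibly degenerate normal distributions.
\end{lemma}

\begin{proof}
We have $\E e^{ut'X}=\E e^{F_u(Z)}$, where $F_u(z)=u\sum_kz_km_k+u^2|\Phi(z)'t|^2/2$ is convex. For large $u$, its maximum on the simplex is $F_u^*=u^2v^*/2+um^*$. Within distance $u^{-2}$ of a maximizing vertex we have $F_u\ge F_u^*-C$. This region has probability at least $u^{-C}$, which bounds $R$.

Suppose that the $t'A_k$ are not all equal, and let $z$ be an interior point. If the $\Phi_k't$ are not all equal, strict convexity gives $|\Phi(z)'t|^2<v^*$. Otherwise, $\sum_kz_km_k<m^*$. In both cases $F_u(z)-F_u^*\to-\infty$, so $R(u)\to-\infty$ by dominated convergence. A finite normal mixture has an expansion of the same form with a bounded remainder.
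\end{proof}

Let $\varphi_\theta$ and $\varphi_0$ be the characteristic functions of $p_\theta$ and $p_0$, and define
$$d(\theta)=\sup_{|t|\le1}|\varphi_\theta(t)-\varphi_0(t)|.$$
Equation (\ref{eq:dimension}) implies $P\ge K(M+1)$. Some unit vector $t$ is therefore orthogonal to all $\nu_k-\nu_1$ and $\phi_{km}$. For this vector, $|\varphi_\theta(t)|=e^{-\sigma^2/2}$ and $|\varphi_0(t)|\le e^{-\sigma_0^2/2}$. A unit vector in $V^\perp$ gives the reverse comparison, so $|e^{-\sigma^2/2}-e^{-\sigma_0^2/2}|\le d(\theta)$. Thus, when $d(\theta)$ is small,
\begin{equation}
\label{eq:signal}
|\sigma^2-\sigma_0^2|\le Cd(\theta),\qquad\sup_{|t|\le1}\left|\E e^{it'X}-\E e^{it'X_0}\right|\le Cd(\theta).
\end{equation}

For a set $H$ of features, let $\Gamma_H(t)=\E\{(Z_H\otimes\xi)e^{it'X}\}$. We call $\theta$ \textit{$(H,m,\delta)$-regular} if
\begin{enumerate}
\item $\alpha_3\le1/\delta$, and every $k\in H$ has $a_k\ge\delta$ and $|A_k|\le1/\delta$;
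\item some $m$ of the vectors $\operatorname{Re}\Gamma_H(t)$ and $\operatorname{Im}\Gamma_H(t)$, with $t\in V$ and $|t|\le1/2$, form a matrix $\Gamma$ whose $m$ singular values are at least $\delta$.
\end{enumerate}

\begin{lemma}
\label{lem:compact}
Let $\theta_j$ be parameters with at most $K$ features, in possibly varying dimensions satisfying Equation (\ref{eq:dimension}), such that $d(\theta_j)\to0$. Along a subsequence, there are a set $H$, a representation $\omega$ and $\delta>0$ such that $(a_k,A_k)_{k\in H}\to\omega$, the other weights tend to zero, and $\theta_j$ is $(H,\varrho(\omega),\delta)$-regular.
\end{lemma}

\begin{proof}
We suppress $j$ and pass to subsequences freely. After an isometry fixing $V$, all columns lie in the fixed space $V\oplus\R^{K(M+1)}$. By Equation (\ref{eq:signal}), the signals are tight, and every limit has the characteristic function of $X_0$ near the origin. Since that function is entire, $X$ converges in distribution to $X_0$.

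For each $R$, the probability $\Pr(|W\xi|\le R\mid W)$ tends to zero as $|W|\to\infty$. Thus $W$ is tight. Let $W_\infty=[\mu,\Psi]$ be its limit, so that $\mu+\Psi\chi$ is distributed as $X_0$. We may assume that $\alpha_3$ converges in $[0,\infty]$, and that each $A_k$ either converges or has norm tending to infinity.

\textit{The case $\alpha_3\to\infty$ is impossible.} Here $G_+/\alpha_3\to1$ in probability. Hence $W_\infty$ is the limit of the infinitely divisible matrices $\sum_kG_kA_k/\alpha_3$, and is itself infinitely divisible. Moreover,
$$\E\exp(t'\mu+|\Psi't|^2/2)=\E e^{t'X_0}\le e^{C(1+|t|^2)}.$$
This forces $\Psi$ to be bounded and $\mu$ to be sub-Gaussian. A sub-Gaussian infinitely divisible law is Gaussian, because a nonzero L\'evy measure makes the logarithm of the moment generating function grow exponentially in some direction. Thus $\mu$ is Gaussian and $\Psi$ is constant, which makes $X_0$ Gaussian.

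\textit{The case $\alpha_3\to0$ is impossible.} The density of $\log G_k$ is bounded by $1/\Gamma(a_k)\to0$. For $k\ne l$ and any deterministic sequence $\lambda>0$, it follows that $|\log(\lambda G_k/G_l)|\to\infty$ in probability. Let the random index $l$ maximize $G_l$, and let $k$ maximize $G_k(1+|A_k|)$. Then
$$W=\frac{G_k}{G_l}\left\{A_k+o_{\Pr}(1)(1+|A_k|)\right\}.$$
On the event $k\ne l$, we have $G_k(1+|A_k|)/G_l\to\infty$ and $G_k\le G_l$, so $|A_k|\to\infty$ and $|W|\to\infty$. By tightness, this event has vanishing probability. On the event $k=l$, we have $W=A_l+o_{\Pr}(1)(1+|A_l|)$. Hence $W_\infty$ takes finitely many values, and $X_0$ is a finite normal mixture. This contradicts Lemma \ref{lem:tail}.

\textit{The remaining case.} The limit of $\alpha_3$ is now positive and finite, so $G_+W$ is tight and its characteristic functions are equicontinuous. Take $T=\tau A_k/|A_k|$ in Equation (\ref{eq:gammacf}). For every $\eta>0$, some fixed $\tau>0$ gives $a_k\log(1+\tau^2|A_k|^2)\le\eta$. Thus $a_k\log|A_k|\to0$ whenever $|A_k|\to\infty$.

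Let $H$ contain the features whose weights have positive limits. Their matrices converge. For $k\notin H$, we have $\E e^{-G_k(1+|A_k|)}=(2+|A_k|)^{-a_k}\to1$, so $G_k$ and $G_kA_k$ vanish in probability. The limit $\omega$ of $(a_k,A_k)_{k\in H}$ is therefore a representation, and $\Gamma_H(t)$ converges to its value at $\omega$.

At $\omega$, the function $w'\Gamma_H(t)$ is analytic in $t$. By Fourier uniqueness, it vanishes on $\{t\in V:|t|\le1/2\}$ exactly when $w$ is invisible. We can thus choose $\varrho(\omega)$ linearly independent vectors among the real and imaginary parts of $\Gamma_H(t)$ at $\omega$. Regularity follows from their convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We compare prior masses, as in \citet{ghosal} and \citet{rousseau}. The next two lemmas give upper and lower bounds with the same leading exponent.

\begin{lemma}
\label{lem:upper}
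Fix $H$, $m$ and $\delta$. Let $B$ be the set of $(H,m,\delta)$-regular parameters with $d(\theta)\le\bar\epsilon$, and put $\kappa=|H|(M+1)+m$. Then
$$\Pi(B)\lesssim\epsilon^{q\kappa/2},\qquad\Pi\left(B\cap\{a_k>\epsilon^\beta\text{ for some }k\notin H\}\right)\lesssim\epsilon^{q\kappa/2+(1-\beta)q/2}.$$
\end{lemma}

\begin{proof}
Let $\theta\in B$. For a unit vector $u\in V^\perp$, Equation (\ref{eq:signal}) gives $\E\{1-\cos(\tau u'X)\}\le C\bar\epsilon$ for $0\le\tau\le1$. Integrating over $\tau$ gives $\E\min\{1,(u'X)^2\}\le C\bar\epsilon$. Since $X^\perp$ lies in a subspace of dimension at most $K(M+1)$,
\begin{equation}
\label{eq:perp}
\E\min(1,|X^\perp|^2)\le C\bar\epsilon.
\end{equation}
By the Paley--Zygmund inequality, $\Pr(|W^\perp\xi|^2\ge|W^\perp|^2/2\mid W)\ge1/C$. Thus Equation (\ref{eq:perp}) also holds for $W^\perp$. It holds for $G_+W^\perp$ as well, because $G_+$ is independent of $W$ and $\E G_+^2\le C$. The left side of Equation (\ref{eq:gammacf}) is therefore at least $1-C\bar\epsilon$ at $T=A_k^\perp/|A_k^\perp|$. Hence
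\begin{equation}
\label{eq:second}
a_k\log(1+|A_k^\perp|^2)\le C\bar\epsilon\qquad(k=1,\dots,K).
\end{equation}
In particular, the matrix $A_H^\perp=[A_k^\perp]_{k\in H}$ satisfies $|A_H^\perp|^2\le C\bar\epsilon$.

Write $X^\perp=X_1+X_2$, where $X_1=A_H^\perp(Z_H\otimes\xi)$. Then $\E|X_1|^2\le C\bar\epsilon$, and Equation (\ref{eq:perp}) gives $\E\min(1,|X_2|^2)\le C\bar\epsilon$. Let $\tilde X_2=X_2\mathbf 1\{|X_2|\le1\}$. For $u\in V^\perp$ with $|u|=1/2$,
$$\left|e^{iu'X}-1-iu'(X_1+\tilde X_2)\right|\le C\left\{|X_1|^2+\min(1,|X_2|^2)\right\}.$$
For $t\in V$ with $|t|\le1/2$, applying Equation (\ref{eq:signal}) at $t$ and $t+u$ gives $|\E\{e^{it'X}(e^{iu'X}-1)\}|\le C\bar\epsilon$. Combining these bounds and maximizing over $u$, we obtain
\begin{equation}
\label{eq:first}
\left|A_H^\perp\Gamma_H(t)+\E(\tilde X_2e^{it'X})\right|\le C\bar\epsilon.
\end{equation}

Neither $\Gamma_H(t)$ nor the expectation in Equation (\ref{eq:first}) depends on $A_H^\perp$. Fix all other parameters and choose the matrix $\Gamma$ from the definition of regularity. Split each row of $A_H^\perp$ into its components along and orthogonal to the column space of $\Gamma$. Equation (\ref{eq:first}) confines the former components to a ball of radius $C\bar\epsilon$ in dimension $qm$. Equation (\ref{eq:second}) confines the latter to a ball of radius $C\sqrt{\bar\epsilon}$ in dimension $q\{|H|(M+1)-m\}$. The product of these balls has volume at most
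$$e^{CP}P^{-q|H|(M+1)/2}\,\bar\epsilon^{\,q\kappa/2}.$$
The components of $(A_k)_{k\in H}$ in $V$ range over a bounded set of fixed dimension. The upper density bound in Assumption \ref{as:prior} now shows that the conditional probability of $B$, given all parameters other than $(A_k)_{k\in H}$, is uniformly $\lesssim\epsilon^{q\kappa/2}$.

If $k\notin H$ and $a_k>\epsilon^\beta$, Equation (\ref{eq:second}) also requires $|A_k^\perp|^2\le C\bar\epsilon/\epsilon^\beta$. By Assumption \ref{as:prior}, this event has probability $\lesssim\epsilon^{(1-\beta)q(M+1)/2}$, which proves the second bound.
\end{proof}

\begin{lemma}
\label{lem:lower}
We have $m_N\gtrsim\epsilon^{q\kappa^*/2+S}$.
\end{lemma}

\begin{proof}
Fix an optimal representation $\omega$ with $n$ features and visible rank $\varrho$. Let $\mathcal I$ be the space of $P\times n(M+1)$ matrices with columns in $V^\perp$ and invisible rows. It has dimension $q\{n(M+1)-\varrho\}$, and its orthogonal complement has dimension $nr(M+1)+q\varrho$. For a small constant $\delta>0$, let $B$ be the set of $\theta$ such that
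\begin{gather*}
|\sigma^2-\sigma_0^2|\le\epsilon/\sqrt P,\qquad|a_k-a_k^\omega|\le\epsilon\quad(k\le n),\\
[A_k-A_k^\omega]_{k\le n}=U+U^\circ,\qquad U\in\mathcal I,\quad|U|\le\sqrt\epsilon,\qquad U^\circ\perp\mathcal I,\quad|U^\circ|\le\epsilon,\\
a_k\le\epsilon,\qquad|A_k-A_1^\omega|\le\delta\quad(k>n).
\end{gather*}
The conditions on $\sigma^2$ and the weights have probability $\gtrsim\epsilon^{1+n+\sum_{k>n}c_k}$. By Assumption \ref{as:prior}, those on the matrices have probability $\gtrsim\epsilon^{nr(M+1)+q\kappa^*/2}$. Hence $\Pi(B)\gtrsim\epsilon^{q\kappa^*/2+S}$.

We claim that, for a suitable $\delta$,
\begin{equation}
\label{eq:chisq}
\int p_0^2/p_\theta\le e^{C\epsilon^2}\qquad(\theta\in B).
\end{equation}
Let $F$ be the span of $V$ and all columns of $\theta$. Its dimension is bounded, and both densities factor over $F$ and $F^\perp$. The factor from $F^\perp$ is at most $(1+C|\sigma^2-\sigma_0^2|^2)^P\le e^{C\epsilon^2}$. We may therefore work in $F$.

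Let $g_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density, and let $h(y;W,\sigma^2)=\E_\xi\,g_\sigma(y-W\xi)$, which is a normal density. On bounded sets with $\sigma^2\ge\sigma_0^2/2$, the first two derivatives of $\log h$ in $(W,\sigma^2)$ are bounded by $C(1+|y|^2)$. Put $W^\omega(z)=\sum_{k\le n}z_kA_k^\omega$ and
$$h^*(y)=\max_zh\{y;W^\omega(z),\sigma_0^2\}\le Ce^{-|y|^2/C}.$$
Within distance $3\delta$ of any point $\{W^\omega(z),\sigma_0^2\}$, the function $h$ and its first two derivatives are bounded by
$$J(y)=C(1+|y|^2)^2e^{C\delta|y|^2}h^*(y),$$
where $C$ does not depend on $\delta$.

Form $\bar Z$ from $Z$ by adding $Z_{n+1},\dots,Z_K$ to $Z_1$. It is Dirichlet with parameters within $C\epsilon$ of $a^\omega$, so its law is within $C\epsilon$ of $\Dir(a^\omega)$ in total variation. Writing $U=[U_1,\dots,U_n]$, we have
$$\Delta:=W-W^\omega(\bar Z)=\sum_{k\le n}\bar Z_kU_k+\Delta_1,\qquad|\Delta_1|\le C\epsilon+C\sum_{k>n}Z_k.$$
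Thus $\E|\Delta_1|+\E|\Delta|^2\le C\epsilon$, and $|\Delta|\le2\delta$ for large $N$. Expand $h$ about $\{W^\omega(\bar Z),\sigma_0^2\}$ and then replace the law of $\bar Z$ by $\Dir(a^\omega)$. This gives
$$p_\theta(y)=p_0(y)-\E_\omega\left\{\nabla g_{\sigma_0}(y-X)'\,U(Z\otimes\xi)\right\}+O\{\epsilon J(y)\}.$$
The middle term is zero, because the rows of $U$ are invisible.

For every $y$, the vector $\bar Z$ falls within $\delta$ of a maximizer defining $h^*(y)$ with probability bounded away from zero. Hence $p_\theta(y)\ge C_\delta^{-1}e^{-C\delta|y|^2}h^*(y)$, and
$$\int\frac{(p_\theta-p_0)^2}{p_\theta}\le C_\delta\,\epsilon^2\int(1+|y|^2)^4e^{C\delta|y|^2}h^*(y)\,dy.$$
The last integral is bounded for small $\delta$, which proves Equation (\ref{eq:chisq}).

Finally, Jensen's inequality for the prior restricted to $B$ gives
$$\E_0\{\Pi(B)/m_N\}\le\sup_{\theta\in B}\left(\int p_0^2/p_\theta\right)^N\le e^{CP}.$$
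The lemma follows from Markov's inequality.
\end{proof}

We now prove the theorem. For the first part, apply Lemma \ref{lem:compact} to a sequence $\omega_j$ of optimal representations. Regularity gives $\varrho(\omega_j)\ge\varrho(\omega)$. Thus $\kappa(\omega)\le\kappa^*$, with strict inequality if any feature is lost in the limit. No feature can therefore be lost, and $\omega$ is optimal.

Let $\Lambda_N(\theta)=\prod_i(p_\theta/p_0)(y_i)$, let $\hat\varphi$ be the empirical characteristic function, and put $T_N=\sup_{|t|\le1}|\hat\varphi(t)-\varphi_0(t)|$. Symmetrization and the contraction inequality give
$$\E_0T_N\le C\sqrt{\E_0|y|^2/N}\le C\epsilon,$$
so $T_N\le\bar\epsilon/2$ with probability tending to one. If $d(\theta)>\bar\epsilon$, Hoeffding's inequality at a point $t$ attaining $d(\theta)$ gives $\Pr_\theta(T_N\le\bar\epsilon/2)\le4e^{-N\bar\epsilon^2/16}$. By Fubini's theorem and Markov's inequality,
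$$\int_{d>\bar\epsilon}\Lambda_N\,d\Pi\lesssim\exp\{-P\log^2(1/\epsilon)/16\}.$$
This is negligible compared with $\epsilon^{CP}$ for every $C$. Since $\E_0\Lambda_N=1$, we also have $\int_B\Lambda_N\,d\Pi\lesssim\Pi(B)$ for any deterministic set $B$.

Fix $\eta>0$. There is $\delta>0$ such that every $\theta$ with $d(\theta)\le\delta$ admits a set $H$ and a representation $\omega$ for which $(a_k,A_k)_{k\in H}$ is within $\eta$ of $\omega$ and $\theta$ is $(H,\varrho(\omega),\delta)$-regular. Otherwise, counterexamples for $\delta=1/j$ would contradict Lemma \ref{lem:compact}. Since there are finitely many pairs $(H,m)$, Lemma \ref{lem:upper} gives $\Pi(d\le\bar\epsilon)\lesssim\epsilon^{q\kappa^*/2}$. Together with Lemma \ref{lem:lower}, this proves the third part.

Now let $d(\theta)\le\bar\epsilon$ and $\theta\notin\mathcal U(\eta,\epsilon^\beta)$. For large $N$, Equation (\ref{eq:signal}) gives $|\sigma^2-\sigma_0^2|\le\eta$. Hence either $\kappa(\omega)\ge\kappa^*+1$, or $a_k>\epsilon^\beta$ for some $k\notin H$. By Lemma \ref{lem:upper}, these parameters have prior mass $\lesssim\epsilon^{q\kappa^*/2+(1-\beta)q/2}$. By Lemma \ref{lem:lower}, their posterior mass is $\lesssim\epsilon^{(1-\beta)q/2-S}$. Since $P$ is an integer satisfying Equation (\ref{eq:dimension}), this exponent is at least $P/C$. This proves the second part. \qed

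\subsection{Proof of Theorem \ref{thm:two}}

We use two published results. Every real $s\times s$ matrix polynomial in one variable that is positive semi-definite on $\R$ equals $QQ'$ for a real polynomial matrix $Q$ with $s+1$ columns \citep{bpsv}. For a generic such polynomial, these factorizations correspond one-to-one, up to orthogonal equivalence, to the representations of its determinant as a sum of two squares \citep{hanselka}. For a quadratic matrix polynomial, $Q$ necessarily has degree at most one. The determinant generically has $s$ distinct conjugate pairs of roots, which gives $2^{s-1}$ classes.

\textit{Step 1: optimal representations have two features.} Factoring $\Sigma^0(z)$ on $\mathcal E$ gives a two-feature representation that uses $s+1$ eigenvectors. By Equation (\ref{eq:rankbounds}),
\begin{equation}
\label{eq:twobound}
\kappa^*\le2(M+1)+2(s+2).
\end{equation}
A representation with three or more features has complexity at least $3(M+1)+s+1$. This is larger, since $M\ge2s\ge s+3$. A single feature would make $X_0$ Gaussian.

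\textit{Step 2: the identified parameters.} Consider any two-feature representation. Its means are distinct. Otherwise, $m^*$ in Lemma \ref{lem:tail} would equal $\E t'X_0$ for all $t$, which fails when $t$ separates the true means. It also has $\Phi_1\ne\Phi_2$. Otherwise, $t'X_0$ would be Gaussian for all $t$ in a hyperplane. This contradicts Lemma \ref{lem:tail}, because the true $\Phi_1-\Phi_2$ has rank $s\ge2$.

We next extend the tail expansion of \citet{dharmawan} to dependent features. Take $t$ outside a proper algebraic set, and label the features so that $(v_1,m_1)=(v^*,m^*)$. Then
$$\mu=m_1-m_2\ne0,\qquad v=|(\Phi_1-\Phi_2)'t|^2>0,\qquad\ell=(v+v_1-v_2)/2>0.$$
Given $Z_2=w$, the variable $t'X$ has mean $m_1-\mu w$ and variance $v_1-2\ell w+vw^2$. As $u\to\infty$, values of $w$ bounded away from zero make an exponentially small relative contribution to $\E e^{ut'X}$. Substituting $w=G/(\ell u^2)$, Laplace's method gives
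$$\E e^{ut'X}=e^{um_1+u^2v_1/2}\,\frac{\Gamma(a_1+a_2)}{\Gamma(a_1)}(\ell u^2)^{-a_2}\left\{1+\sum_{j=1}^4g_ju^{-j}+O(u^{-5})\right\}.$$
Here the $g_j$ are the coefficients in the formal expansion of
$$\E\exp\left(-\frac{\gamma_1G}{u}+\frac{\gamma_2G^2-\gamma_3G}{u^2}-\frac{\gamma_3G^2}{2\ell u^4}\right),\qquad G\sim\mathrm{Gamma}(a_2,1),$$
with $\gamma_1=\mu/\ell$, $\gamma_2=v/(2\ell^2)$ and $\gamma_3=(a_1-1)/\ell$.

The leading factor determines $v_1$, $m_1$ and $a_2$, and then $g_1$ determines $\gamma_1\ne0$. The coefficients $g_2$ and $g_3$ determine $(a_2+1)\gamma_2-\gamma_3$ and $(a_2+2)\gamma_2-\gamma_3$, and hence $\gamma_2$ and $\gamma_3$. If $\gamma_3\ne0$, then $g_4$ determines $\ell$. If $\gamma_3=0$, then $a_1=1$, and the leading factor determines $\ell$. In either case, $a_1$, $\mu$ and $v$ follow.

For almost every $t$, the weights and the conditional mean and variance of $t'X$ thus equal their true values up to labels. One labeling works on a set of positive measure. As the identities are polynomial in $t$, it works for all $t$. This proves the first part.

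\textit{Step 3: the visible rank.} Let $\mathcal Q$ be the space of quadratic maps $z\mapsto\Phi(z)b(z)$, where $b$ ranges over linear maps into $\R^M$. We claim that
\begin{equation}
\label{eq:rankformula}
\varrho(\omega)=n+\dim\mathcal Q,
\end{equation}
where $n=2$. Write $w'(Z\otimes\xi)=b_0(Z)+b(Z)'\chi$, with $b_0$ and $b$ linear. If $b_0=0$ and $\Phi(z)b(z)\equiv0$, then $b(Z)'\chi$ is independent of $X$ given $Z$, so $w$ is invisible. Conversely, if $w$ is invisible, Gaussian integration by parts gives
$$\E\left[\{b_0(Z)+u\,t'\Phi(Z)b(Z)\}e^{ut'X}\right]=0.$$
Take $t$ as in Step 2. A polynomial that vanishes to exact order $j$ at $Z_2=0$ contributes a term of exact order $u^{-2j}\E e^{ut'X}$. If nonzero, the two terms in braces therefore contribute an even and an odd power of $u$, which cannot cancel. Thus $b_0=0$ and $t'\Phi(z)b(z)\equiv0$ for almost every $t$, proving the claim.

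\textit{Step 4: the rank of $\Sigma$.} Let $\mathcal L\subset\mathcal E\times\mathcal E$ be the range of $\Sigma$, and let $m=\dim\mathcal L$. Listing the coefficients of $z_1^2$, $z_1z_2$ and $z_2^2$ identifies $\mathcal Q$ with $(\mathcal L\times\{0\})+(\{0\}\times\mathcal L)\subset\mathcal E^3$. Therefore
$$\dim\mathcal Q=2m-j,\qquad j=\dim\mathcal J,\qquad\mathcal J=\{x:(x,0)\in\mathcal L,\ (0,x)\in\mathcal L\}.$$
Since $\Sigma_{11}$ has rank $s$, we have $j\le m-s$ and $\dim\mathcal Q\ge m+s$. For an optimal representation, Equations (\ref{eq:twobound}) and (\ref{eq:rankformula}) give $\dim\mathcal Q\le2s+2$. Thus $m\le s+2$. The number of unit canonical correlations is $2s-m$, which proves the second part.

For the third part, note that $\det\Sigma^0(z)$, computed on $\mathcal E$, has no repeated factor for almost every $\Sigma^0$. Suppose that $m\le s+2$ and $j=m-s$. The projection of $\mathcal L$ onto $\mathcal J^\perp\times\mathcal J^\perp$ has dimension $m-2j=s-j\ge1$. In suitable orthonormal bases, we then have
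$$\Phi(z)=\begin{bmatrix}B_1(z)&0\\ *&B_2(z)\end{bmatrix},$$
where $B_1(z)$ is square of order $s-j$. This gives $\det\Sigma^0(z)=\{\det B_1(z)\}^2\det\{B_2(z)B_2(z)'\}$, a contradiction.

Hence $0\le j\le m-s-1$ whenever $m\le s+2$. It follows that $m\ge s+1$ and $\dim\mathcal Q\ge m+s+1$. The optimal representations are thus exactly the two-feature representations with $m=s+1$, all of which have $\dim\mathcal Q=2s+2$. Their joint covariances correspond to the $2^{s-1}$ classes of factorizations described above. \qed

\subsection{Proof of Theorem \ref{thm:many}}

\begin{lemma}
\label{lem:groups}
Suppose that $\zeta(X_0)\sim\Dir(b_1,\dots,b_J)$ for an affine map $\zeta$, where $J\ge2$. The features of any representation can be divided into $J$ groups with total weights $b_1,\dots,b_J$, so that $\zeta_j(X)$ is the total allocation to group $j$. The distribution of the signal $X^{(j)}$ generated by group $j$ alone is the same for all representations.
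\end{lemma}

\begin{proof}
Since $\zeta_j(X)\in[0,1]$ and $(Z,\chi)$ has full support, each $\zeta_j(A_k\xi)$ is a constant $x_k\in[0,1]$. The Markov--Krein identity \citep{cifarelli} states that
$$\E\{x-\zeta_j(X)\}^{-\alpha_3}=\prod_k(x-x_k)^{-a_k}\qquad(\operatorname{Im}x>0).$$
The beta density of $\zeta_j(X)$ is analytic on $(0,1)$. Near any point of $(0,1)$, the path of integration on the left can thus be moved into the lower half-plane. The left side therefore stays bounded as $x$ approaches that point from above. The right side is unbounded near each $x_k$, so every $x_k$ is 0 or 1.

Thus each $\zeta(A_k\xi)$ is a vertex of the simplex. This defines the groups, and Dirichlet aggregation gives their weights. Given $\zeta(X)=z$, the signal is distributed as $\sum_jz_jX^{(j)}$. This law is weakly continuous in $z$, so the distribution of $X_0$ determines it on the whole closed simplex, including the vertices.
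\end{proof}

Under the condition of Theorem \ref{thm:many}, the true allocation vector is an affine function of $X_0$. Lemma \ref{lem:groups} applies, and every $X^{(j)}$ is Gaussian. By Lemma \ref{lem:tail}, the features within each group are identical. An optimal representation therefore has one feature per group. The conditional law of $X$ given $Z$ determines its means and $\Sigma(z)$, which proves the first statement.

Since $Z$ is a function of $X$, and $(\chi,X)$ is Gaussian given $Z$, Equation (\ref{eq:rankformula}) holds with $n=K_0$. If $\rank\Sigma=K_0s$, every map $z\mapsto z_lx$ with $x\in\mathcal E$ equals $\Phi(z)b$ for a constant $b$. Then $\mathcal Q$ consists of all quadratic maps into $\mathcal E$.

Now let the true features be independent. Factor $z_1^2\Sigma^0_{11}+z_2^2\Sigma^0_{22}$ with $s+1$ columns, and give each remaining feature $s$ columns of its own. In this representation, the restrictions of $\mathcal Q$ to $z_3=\dots=z_{K_0}=0$ form a space of dimension at most $2(s+1)<3s$. Its space $\mathcal Q$ is thus strictly smaller, so no representation with $\rank\Sigma=K_0s$ is optimal. \qed

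\subsection{Proof of Theorem \ref{thm:order}}

By Equation (\ref{eq:rankbounds}), the true representation has complexity at most $K_0(M+1)+r+1+D$. Any representation with more features has complexity at least $(K_0+1)(M+1)+r+1$. This proves the first part.

For the second part, let $K_0=M+3$ and
$$x_0=(Z_1\chi_1,Z_3,\dots,Z_{K_0})',\qquad Z\sim\Dir(1,2,1,\dots,1).$$
Here $M_0=1$ and $r=K_0-1$, so $D=K_0$.

\textit{Representations with at most $K_0$ features.} Apply Lemma \ref{lem:groups} to $(Z_1+Z_2,Z_3,\dots,Z_{K_0})$. Every representation has $K_0-1$ groups, and all groups but the first have constant signals. The first has signal $B\chi_1$ along the first axis, where $B\sim\mathrm{Beta}(1,2)$. This is not Gaussian, so at least $K_0$ features are needed in total.

Suppose that there are exactly $K_0$. The first group then has two features. Given a beta variable $T$, its signal is normal with an affine mean $\mu(T)$ and a quadratic variance $v(T)$. Since $B\chi_1$ is unbounded, $v\not\equiv0$. The density of $B\chi_1$ tends to infinity at the origin. Thus $\mu$ and $v$ have a common zero $\tau\in[0,1]$, as otherwise the conditional densities would be uniformly bounded near the origin. The signal is consequently distributed as $(T-\tau)(\mu_1+\lambda\chi_1)$ for some $\lambda>0$.

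Comparing $m^*$ in Lemma \ref{lem:tail} gives $\mu_1=0$. Comparing even moments then shows that $\lambda|T-\tau|$ is distributed as $B$. If $0<\tau<1$, the density of $\lambda|T-\tau|$ has derivative zero at $0+$, unlike the density $2(1-x)$ of $B$. Hence $\tau$ is an endpoint and $\lambda=1$. The representation is the true one, up to labels and a rotation of $\chi$.

Its visible rank is $2K_0$. Indeed, suppose that $\E\{b_0(Z)+b_1(Z)\chi_1\mid X\}=0$ for linear functions $b_0$ and $b_1$. Multiply by $(Z_1\chi_1)^jg(Z_3,\dots,Z_{K_0})$ for a polynomial $g$, and take expectations. Even and odd values of $j$ show that $b_0(Z)$ and $Z_1b_1(Z)$ are orthogonal to all polynomials in $Z_1^2,Z_3,\dots,Z_{K_0}$. These polynomials are dense in the continuous functions on the simplex, so $b_0=b_1=0$. The complexity is therefore $K_0(M+1)+2K_0=K_0^2$.

\textit{A representation with $K_0+1$ features.} Let
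$$x=\{(Z_+-Z_-)\chi_1,Z_3,\dots,Z_{K_0}\}',\qquad(Z_+,Z_-,Z_2,\dots,Z_{K_0})\sim\Dir(1,\dots,1).$$
If $E_+$ and $E_-$ are independent standard exponential variables, so are $|E_+-E_-|$ and $2\min(E_+,E_-)$, and both pairs have the same sum. Hence
$$\left(|Z_+-Z_-|,\ 2\min(Z_+,Z_-)+Z_2,\ Z_3,\dots,Z_{K_0}\right)\sim\Dir(1,2,1,\dots,1).$$
Since $\chi_1$ is symmetric, $x$ is distributed as $x_0$.

Exchanging $Z_+$ with $Z_-$ while changing the sign of $\chi_1$ preserves both $x$ and the latent distribution. Thus $Z_+-Z_-$, $(Z_++Z_-)\chi_1$ and $Z_k\chi_1$ $(k\ge2)$ have conditional mean zero given $x$. So does every latent coordinate involving $\chi_2,\dots,\chi_M$. The visible rank is at most $K_0+1$, and the complexity is at most $(K_0+1)(M+2)=K_0^2-1$.

\textit{Conclusion.} A representation with $K_0+2$ or more features has complexity at least $(K_0+2)(M+1)+K_0=K_0^2-1+M$. Every optimal representation therefore has $K_0+1$ features. The minimal complexity is $K_0^2$ when $K=K_0$, and at most $K_0^2-1$ when $K=K_0+1$. By the third part of Theorem \ref{thm:main}, the Bayes factor is $\gtrsim\epsilon^{S-q/2}$, where $S$ refers to the larger model. Since $q/2-S\ge P/C$, it tends to infinity. \qed

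\subsection{Verification of Assumption \ref{as:prior}}
\label{sec:priorproof}

Under both priors, the entries of $A_k$ are independent centered normal variables given the hyperparameters. Let $\lambda$ be their largest precision. Any $j$-dimensional projection has density at most $\E\lambda^{j/2}\le\|\lambda\|_j^{j/2}$, where $\|\cdot\|_j$ is the $L^j$ norm. A gamma variable with a fixed rate, and with a fixed or gamma-distributed shape, has $L^j$ norm $O(j)$.

Under the prior of \citet{marco}, each of the $P(M+1)$ precisions is a product of at most $M+1$ such variables. H\"older's inequality gives $\|\lambda\|_j\le CPj^{M+1}$, so all projected densities are at most $(2P)^{CP}$. With probability at least $e^{-CP}$, all precisions lie in a fixed compact subset of $(0,\infty)$. The density on $\{|A_k|\le R\}$ is thus at least $e^{-CP-CR^2}$. When $\log P=o(\log N)$, we may take $L_N=(2P)^C\log N$.

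Under the column-wise normal--inverse gamma prior, there are only $M+1$ precisions, so $\|\lambda\|_j\le Cj$ and the projected densities are at most $e^{CP}P^{j/2}$. All precisions lie in $[P,2P]$ with probability at least $e^{-CP}$. The density on $\{|A_k|\le R\}$ is thus at least $e^{-CP(1+R^2)}P^{P(M+1)/2}$. For any $P=o(N)$, we may take $L_N=\log(N/P)$. \qed

\end{document}
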